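# A Hybrid Sensorless Observer for Non-Salient Permanent Magnet Synchronous Machines That Is Optimal up to Constants along Every Rotor Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reconstruction of rotor position and magnet flux of a non-salient Permanent Magnet Synchronous Machine from voltages and currents affected by bounded errors. No mechanical model is available. The flux is an unknown constant in a known range, and the rotor motion is an arbitrary continuous function of time.

We present a hybrid observer with eleven real states and one sign. At every time and along every motion, its error is at most a constant times the error that no estimator can avoid for that motion at a constant multiple of the noise level. The constants depend only on the flux range. The observer does not know the noise level, while its clock period fixes the relative weight of current and voltage errors. The initial state acts as an additional noise term, which the designer can make arbitrarily small.

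We also determine the unavoidable error, in the same sense, by an explicit formula in the rotor motion. It covers low speed, reversals and standstill. It also shows that an observer which forgets its past can lose the magnet polarity while the position is still accurately determined by the data.

## 1 Introduction

Sensorless drives for Permanent Magnet Synchronous Machines (PMSMs) replace the position sensor with an observer fed by stator voltages and currents. In propulsion and similar applications the load is poorly known, so the observer should not rely on a mechanical model. For a non-salient machine with exact measurements the answer is classical: the position can be recovered unless the rotor is permanently at rest [2]. In practice small voltage and current errors dominate at low speed, and the relevant question is quantitative. How accurately can the position be known along a given motion, and can an observer of fixed size reach that accuracy?

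Existing designs give sufficient conditions for convergence. The gradient observer of [3] uses the fact that the rotor flux vector lies on a circle. Observers that do not need its radius are given in [4, 5, 6], under persistency of excitation or non-vanishing speed, and constant measurement biases are treated in [7] under persistency of excitation. The recent algebraic observers of [8] are exact after one interval of excitation when the measurements are exact.

Bosso, Azzollini and Tilli [1] treat the speed as an unknown input of constant sign, bounded away from zero. They use a clock to reset the position estimate on the unit circle, and obtain semi-global practical stability. They also propose a mini-batch flux identifier, and list its analysis and weaker speed assumptions as future work. Bosso, Tilli and Conficoni [9] later obtained robust global stability from a clock-reset integrator and a regression on the flux circle, with zero error under persistency of excitation. That design is the closest to ours. To our knowledge, none of these works compares its error with the best accuracy that the data permit along the given motion.

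In this work we make that comparison, for the non-salient model with a known flux range and no excitation assumption. Theorem 1 gives a finite-dimensional observer that is optimal for each continuous motion separately, up to constant factors in the error and in the noise level and up to a small initialization term. The competing estimators may store the whole record and know the noise level. Theorem 2 gives the optimal accuracy explicitly when all past errors have the same bound. Global exponential convergence for a rotor that never dwells too long follows as a corollary.

Several ingredients come from earlier work. The clock and the use of a very small batch of data are from [1], and the reset integrator with a circle regression is from [9]. The benchmark is the usual one in set-membership estimation [10]. Optimality on each instance is the viewpoint of [11], and replacing a record by a few of its elements is the idea behind coresets [12]. Optimality under an unknown noise bound was achieved for differentiators, in the worst case over signals, in [13]. Our contribution is a set of rules for deciding which data to keep, and a proof that the discarded data could not have improved the order of the error.

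Section 2 fixes the notation and Section 3 states the problem. Section 4 contains the observer and all proofs. Section 5 discusses limitations and open questions.

## 2 Notation

We write $\operatorname{osc}(f;I)$ for the diameter of $f(I)$, and set $\operatorname{sgn}0=1$ and $1/0=\infty$. The letters $c$ and $C$ denote positive constants that depend only on the number $\mu$ of Assumption 1 and may change between occurrences. We write $a\asymp b$ if $ca\le b\le Ca$.

### 2.1 The Unit Circle

Let $\mathbb S^1\subset\mathbb R^2$ be the unit circle and $\mathcal J$ the rotation by $\pi/2$, so that $e^{p\mathcal J}$ is the rotation by $p$. The angle between nonzero vectors is $\angle(a,b)\in[0,\pi]$. The function $\sin\angle(\cdot,\cdot)$ satisfies the triangle inequality and ignores the signs of its arguments.

### 2.2 Hybrid Systems

Solutions flow and jump as in [14]. Here a jump is taken as soon as it is enabled, with a stated order of priority, and variables not mentioned in a jump keep their values. A statement made "at all times" includes the values before and after each jump.

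## 3 Model Formulation and Problem Statement

In the stator frame, a non-salient PMSM with linear magnetic circuits obeys

$$\frac{d}{dt}(Li_s+z)=u_s-Ri_s,\qquad z=\varphi\zeta,\qquad \zeta=(\cos\vartheta,\sin\vartheta),$$

where $\varphi$ is the magnet flux and $\vartheta$ the electrical angle. The measured signals are $u=u_s+d_u$ and $i=i_s+d_i$. They determine

$$y(t):=\int_0^t(u-Ri)\,d\tau-Li(t)=z(t)+e(t),\qquad e=\text{const}+\int_0^t(d_u-Rd_i)\,d\tau-Ld_i. \tag{1}$$

Errors in the values used for $R$ and $L$ only add further terms to $e$.

**Assumption 1.** In suitable flux units, $\varphi$ is a constant in $[1/\mu,\mu]$, where $\mu\ge2$ is known. The functions $\zeta$ and $e$ are continuous.

We call any such $z=\varphi\zeta$ a *motion*. No bound on speed or acceleration is imposed.

Choose a clock period $T>0$ and a forgetting factor $\gamma\ge1$. Given $t>0$, define $k$ by $kT<t\le(k+1)T$. The *periods* are $I_m=[mT,(m+1)T]\cap[0,t]$ for $0\le m\le k$. We measure the error by

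$$\|e\|_t=\max_{0\le m\le k}\gamma^{m-k}\operatorname{osc}(e;I_m).$$

If $|d_u|\le\delta_u$ and $|d_i|\le\delta_i$, then $\|e\|_t\le T\delta_u+(2L+RT)\delta_i$. Conversely, let $\gamma=1$ and $\|e\|_t\le\delta$, and let $e_{\rm lin}$ interpolate $e$ linearly on each period. Then $e$ is generated by $d_i=(e_{\rm lin}-e)/L$ and $d_u=\dot e_{\rm lin}+Rd_i$, which satisfy $|d_i|\le\delta/L$ and $|d_u|\le\delta(1/T+R/L)$.

Thus, for $T\le L/R$ and up to absolute constants, level $\delta$ means voltage errors of size $\delta/T$ and current errors of size $\delta/L$. Taking $\gamma>1$ discounts old errors.

The position and flux *ambiguities* of the motion $z$ are

$$A_t(\delta)=\sup|\zeta'(t)-\zeta(t)|,\qquad A^\varphi_t(\delta)=\sup|\varphi'-\varphi|,$$

where both suprema run over all motions $z'=\varphi'\zeta'$ with $\|z'-z\|_t\le\delta$. They limit every estimator. Indeed, the record $y=(z+z')/2$ arises from both motions with errors of level at most $\delta/2$. Any estimate is therefore wrong by at least $|\zeta'(t)-\zeta(t)|/2$ for one of them.

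**Problem.** Find a finite-dimensional observer, independent of $z$ and $e$, whose errors are at most $CA_t(C\delta)$ and $CA^\varphi_t(C\delta)$ whenever the noise level is $\delta$.

## 4 The Proposed Hybrid Observer

### 4.1 Chords of the Flux Circle and a Hybrid Strategy

During period $m$, the vector $v(\tau)=y(\tau)-y(mT)$ is a measured chord of the flux circle. The observer stores one past chord $w$, called the *anchor*, with unit normal $n=\mathcal Jw/|w|$. It also stores a vector $h$ such that $h+v$ is the measured displacement from the midpoint of the anchor. With exact data,

$$z=sn+h+v,\qquad s=\pm\sqrt{\varphi^2-|w|^2/4}.$$

The present chord is orthogonal to its own midpoint $z-v/2$, and this gives a linear equation for $s$.

Three things must therefore be known: the anchor, the flux, and the sign of $s$, which we call the *polarity*. They may be learned at very different times. The observer attaches an error gain to each of them, denoted by $r$, $F$ and $\beta$ respectively.

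The state is $(\nu,\rho,w,h,r,F,\beta,\hat\varphi,\sigma)$, with $\nu,w,h\in\mathbb R^2$ and $\sigma=\pm1$. Only the integrator $\nu$ and the clock $\rho$ flow:

$$\dot\nu=u-Ri,\qquad\dot\rho=1/T,\qquad v:=\nu-Li.$$

Define

$$Q=\frac{1+r|v|}{|\langle n,v\rangle|},\qquad \hat s=-\frac{\langle h+v/2,\,v\rangle}{\langle n,v\rangle},\qquad \hat z=\sigma\sqrt{\hat\varphi^2-|w|^2/4}\;n+h+v.$$

The quantity $\hat s$ is used only when $Q<\infty$. The outputs are $\hat\varphi$ and $\hat\zeta=\hat z/|\hat z|$, with $\hat\zeta=n$ if $\hat z=0$. Let $\operatorname{sat}$ be the projection onto $[1/\mu,\mu]$. The jumps, in order of priority, are as follows.

1. **Identification**, when $Q\le\beta/2$. Set $\beta^+=Q$ and $\sigma^+=\operatorname{sgn}\hat s$. If $Q<F$, also set
$$F^+=Q,\qquad\hat\varphi^+=\operatorname{sat}\sqrt{\hat s^2+|w|^2/4}.$$

2. **Reset**, when $r\ge4\mu$ and $r|v|\ge2$. Set
$$w^+=v,\quad h^+=-v/2,\quad r^+=r/2,\quad\beta^+=\max\{\beta,r\},\quad\sigma^+=\operatorname{sgn}\langle\mathcal Jv,\hat z\rangle.$$

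3. **Tick**, when $\rho=1$. Set
$$\rho^+=0,\quad\nu^+=Li,\quad h^+=h+v,\quad r^+=\gamma r+1,\quad F^+=\gamma F,\quad\beta^+=\gamma\beta.$$

The observer starts with $\rho=0$ and $v=0$. The other initial values are arbitrary subject to $0<|w|\le1/(2\mu)$, $r\ge2\mu$, $0<F\le\beta$ and $\hat\varphi\in[1/\mu,\mu]$.

Both $1/Q$ and $|v|$ are continuous along flows. After a tick, $v=0$. After a reset, $Q=\infty$ and $r|v|=1$. After an identification, $Q=\beta$. Hence the thresholds $Q=\beta/2$ and $r|v|=2$ are always met with equality, and at all times

$$F\le\beta\le2Q,\qquad Q\ge r\ge2\mu,\qquad|w|\le\frac1{2\mu},\qquad r|v|\le2\ \text{ if } r\ge4\mu. \tag{2}$$

Each reset halves $r$, so a period contains finitely many resets. Between them, each identification halves $\beta$ and leaves $\beta\ge2\mu$. Thus each period contains finitely many jumps, and the solution exists and is unique for all times. The state at time $t$ is read after any identification or reset at $t$, and before a tick at $t$.

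### 4.2 A Computable Error Bound

Fix $t$ and define

$$\Delta_0=\max\Big\{\frac{1+|h(0)|}{r(0)},\frac1{F(0)}\Big\},\qquad\delta_*(t)=\max\{\|e\|_t,\ \gamma^{-k}\Delta_0\}.$$

Large initial gains make $\Delta_0$ as small as desired, without any knowledge of the rotor.

In this subsection and the next, $\delta$ is any number with $\delta\ge\delta_*(t)$. Put $\delta_m=\gamma^{k-m}\delta$, so that $\operatorname{osc}(e;I_m)\le\delta_m$. During period $m$, write

$$\bar r=\delta_mr,\qquad\bar F=\delta_mF,\qquad\bar\beta=\delta_m\beta.$$

Initially $\bar r\ge1+|h(0)|$ and $\bar\beta\ge\bar F\ge1$. The tick that opens period $m$ adds $\delta_m$ to $\bar r$ and does not change $\bar F$ or $\bar\beta$. If the current anchor dates from period $j$, with $j=0$ for the initial anchor, then during period $m$

$$\delta_j+\dots+\delta_m\le\bar r. \tag{3}$$

From the state at time $t$, define

$$E=r+F\,|\langle\mathcal Jn,h+v\rangle|,\qquad B(\delta)=\begin{cases}\min\{1,\delta E\},&\delta\beta\le1,\\ 1,&\delta\beta>1.\end{cases} \tag{4}$$

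The function $B$ is nondecreasing.

**Lemma 1.** *At time $t$, $\ |\hat\zeta-\zeta|\le CB(C\delta)$ and $|\hat\varphi-\varphi|\le C\min\{1,\delta F\}$.*

*Proof.* To each anchor associate $s=\pm\sqrt{\varphi^2-|w|^2/4}$, with the sign that $\langle n,z\rangle$ has when the anchor is installed. By (2), $|w|\le\varphi/2$, so $|s|>0.96\varphi$. Let $c_0=1/(50\mu^2)$. We show that, at all times,

$$|z-sn-h-v|\le11\mu\bar r,\qquad|\hat\varphi-\varphi|\le12\mu\bar F,\qquad\bar\beta\le c_0\ \Rightarrow\ \sigma=\operatorname{sgn}s. \tag{5}$$

In period $m$, the true chord $D=z-z(mT)$ is orthogonal to its midpoint $z-D/2$, whose norm is at most $\mu$. Since $|v-D|\le\delta_m$,

$$|\langle z-v/2,\,v\rangle|\le\delta_m(\mu+|v|/2). \tag{6}$$

*First inequality.* Just after a reset, $w=v$, $|w|=1/r$ and $h+v=w/2$. By (6), the component of $z$ along $w$ is $|w|/2+\xi$, with $|\xi|\le\frac54\mu\bar r$. The points $z$ and $sn+w/2$ lie on the circle of radius $\varphi$, and their components along $n$ have the same sign.

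If $|\xi|\le\varphi/4$, their components along $w$ are at most $\varphi/2$ in modulus, so their distance is at most $2|\xi|/\sqrt3$. Otherwise their distance is at most $2\varphi\le8|\xi|$. In both cases it is at most $10\mu\bar r$.

The same bound on $|z-sn-h-v|$ holds initially, since $2\mu+|h(0)|\le2\mu\bar r$. While the anchor is kept, $\bar r$ does not decrease and $h+v-z$ has the same increments as $e$. By (3), these add at most $\bar r$.

*Second inequality.* We have $\langle n,v\rangle(s-\hat s)=\langle sn+h+v/2,\,v\rangle$. By (6) and the first inequality, its modulus is at most $12\mu\delta_m(1+r|v|)$. Therefore

$$|\hat s-s|\le12\mu\delta_mQ. \tag{7}$$

The map $x\mapsto\operatorname{sat}\sqrt{x^2+|w|^2/4}$ is 1-Lipschitz and sends $s$ to $\varphi$. So the second inequality holds after each update of $\hat\varphi$. It also holds initially.

Consequently, whenever $\sigma=\operatorname{sgn}s$,

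$$\hat z-z=\lambda n+d,\qquad|\lambda|\le24\mu\bar F,\qquad|d|\le11\mu\bar r. \tag{8}$$

*Polarity.* The implication in (5) is initially vacuous, and ticks preserve it. After an identification it follows from (7), because $12\mu c_0<|s|$.

Consider a reset with $\bar\beta^+\le c_0$. Before it, $\bar r,\bar F,\bar\beta\le c_0$, so (8) gives $|\hat z-z|\le35\mu c_0$. The first inequality for the new anchor then gives $|\langle n^+,\hat z\rangle-s^+|\le41\mu c_0<|s^+|$. Hence $\sigma^+=\operatorname{sgn}s^+$. This proves (5), and with it the flux bound.

*Position bound.* If $\delta\beta>c_0$ or $\delta r>c_0$ at time $t$, then $B(\delta/c_0)=1$ and there is nothing to prove. Otherwise (8) gives $|\hat z-z|\le0.7\varphi$, and

$$|\hat\zeta-\zeta|\le\frac{|\langle\mathcal J\zeta,\hat z\rangle|}{\langle\zeta,\hat z\rangle}\le C\big(\bar r+\bar F|\langle\mathcal Jn,z\rangle|\big)\le C\delta E.$$

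The last step uses (5) and $\bar F\le1$. Since also $|\hat\zeta-\zeta|\le2$, the claim follows. ∎

### 4.3 Indistinguishable Motions and Optimality

We now show that the bounds of Lemma 1 are attained, up to constants, by motions that explain the data. The reason is that the absence of jumps is informative. If no reset occurs, the chords are short compared with $1/r$. If no identification occurs, they are nearly parallel to the anchor. Both facts leave room to deform the motion.

Let $n_m,r_m,\bar r_m$ be the values at the end of period $m$, and $r_m^-,\bar r_m^-$ the values at its start. Thus $\bar r_m^-=\bar r_{m-1}+\delta_m$ for $m\ge1$.

**Lemma 2.** *Suppose that $|\langle n,v\rangle|\le\eta$ at all times in period $m$. Then $|\langle n_m,v\rangle|\le3\eta$ throughout the period. If $m\ge1$, then also $\sin\angle(n_{m-1},n_m)\le\eta r_m^-$.*

*Proof.* A reset from the value $r$ satisfies $\sin\angle(n,n^+)=|\langle n,v\rangle|/|v|\le\eta r/2$, and it halves $r$. Summing the geometric series gives $\sin\angle(n,n_m)\le\eta r$ at every time in the period. This proves the second claim.

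If no further reset occurs in the period, then $n=n_m$. Otherwise $r\ge4\mu$, so $|v|\le2/r$ and $|\langle n_m,v\rangle|\le\eta+\eta r|v|\le3\eta$. ∎

We need two deformations of the flux circle. One changes the polarity and the other changes the flux.

**Lemma 3.** *There is an absolute constant $a_0\in(0,1/4]$ with the following property. For each $a\in(0,a_0]\cup\{1\}$ there are $\varphi'\in[1/\mu,\mu]$ and continuous maps $\Psi_n$, $n\in\mathbb S^1$, from the circle of radius $\varphi$ to that of radius $\varphi'$, such that:*

1. *$\operatorname{osc}(\Psi_n(z)-z;I)\le Ca\operatorname{osc}(\langle n,z\rangle;I)$ on every time interval $I$;*
2. *$\angle(\Psi_n(z),\Psi_{n'}(z))\le Ca\sin\angle(n,n')$;*
3. *if $|\langle n,z\rangle|\ge\varphi/\sqrt2$, then $\angle(\Psi_n(z),z)\ge\pi/2$ for $a=1$, and $\angle(\Psi_n(z),z)\ge ca|\langle\mathcal Jn,z\rangle|$ for $a\le a_0$;*
4. *$\varphi'=\varphi$ for $a=1$, and $|\varphi'-\varphi|\ge ca$ for $a\le a_0$.*

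*Proof.* For $a=1$, take the reflection $\Psi_n(z)=z-2\langle n,z\rangle n$. Properties 1, 3 and 4 are immediate. Property 2 holds because two reflections differ by a rotation through twice the angle between their mirrors.

For $a\le a_0$, let $b=a$ if $\varphi\le1$ and $b=-a$ otherwise. Then $\varphi'=\varphi\sqrt{1+b}$ lies in $[1/\mu,\mu]$ and satisfies property 4. Write $z=\varphi(x_1n+x_2\mathcal Jn)$ and $\psi=\min\{1,2x_1^2\}$. Define $\Psi_n(z)=\varphi(X_1n+X_2\mathcal Jn)$ by

$$X_1=\operatorname{sgn}(x_1)\sqrt{x_1^2+b\psi},\qquad X_2=\operatorname{sgn}(x_2)\sqrt{x_2^2+b(1-\psi)}.$$

Then $|X|^2=1+b$, and $X-x=(f(x_1),\operatorname{sgn}(x_2)g(x_1))$, where

$$\begin{aligned}
&f=(\sqrt{1+2b}-1)x_1,&&g=\sqrt{1-x_1^2+b(1-2x_1^2)}-\sqrt{1-x_1^2},&&|x_1|\le1/\sqrt2,\\
&f=\operatorname{sgn}(x_1)\big(\sqrt{x_1^2+b}-|x_1|\big),&&g=0,&&|x_1|\ge1/\sqrt2.
\end{aligned}$$

All radicands in this display are at least $1/4$. Hence $f$ and $g$ are bounded by $Ca$ and are $Ca$-Lipschitz.

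If $x_2$ does not vanish on $I$, property 1 follows at once. If it vanishes at some time, then $g=0$ at that time. So $|g|\le Ca\operatorname{osc}(x_1;I)$ on all of $I$, and property 1 follows again.

For small $a_0$, the signed angle from $x$ to $X$ is

$$\arctan\frac{\langle\mathcal Jx,X-x\rangle}{1+\langle x,X-x\rangle}.$$

This is a $\pi$-periodic, $Ca$-Lipschitz function of the angle from $n$ to $z$, which gives property 2. For $|x_1|\ge1/\sqrt2$, its sine has modulus $|x_2f(x_1)|/\sqrt{1+b}$, and $|f(x_1)|\ge a/3$. This gives property 3. ∎

The deformation must change whenever the anchor changes. The next lemma absorbs these changes in a slow rotation, constructed backward in time. Its cost does not depend on the number of resets, because each reset halves $r$.

**Lemma 4.** *Let $K\ge1$, and let $\Psi^0,\dots,\Psi^k$ be continuous maps from the circle of radius $\varphi$ to a circle of radius $\varphi'\in[1/\mu,\mu]$, both centered at the origin. Suppose that:*

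- *$\operatorname{osc}(\Psi^m(z)-z;I_m)\le K\delta_m$ for all $m$;*
- *if period $m\ge1$ has no reset, then $\Psi^m=\Psi^{m-1}$;*
- *if period $m\ge1$ has a reset, then $\angle\big(\Psi^m(z(mT)),\Psi^{m-1}(z(mT))\big)\le K\bar r_m^-$.*

*Then for every $|p|\le\bar r_k$ there is a motion $z'$ with $\|z'-z\|_t\le CK\delta$ and $z'(t)=e^{p\mathcal J}\Psi^k(z(t))$.*

*Proof.* Starting from $p_k=p$, we choose angles with $|p_m|\le2K\bar r_m$. Given $p_m$ with $m\ge1$, let $q_m$ be a number closest to $p_m$ such that

$$e^{q_m\mathcal J}\Psi^{m-1}(z(mT))=e^{p_m\mathcal J}\Psi^m(z(mT)).$$

If period $m$ has no reset, then $q_m=p_m$ and $\bar r_m=\bar r_m^-$. If it has one, then $\bar r_m\le\bar r_m^-/2$ and $|q_m-p_m|\le K\bar r_m^-$. In both cases

$$|q_m|\le2K\bar r_m^-=2K(\bar r_{m-1}+\delta_m).$$

We can therefore choose $p_{m-1}$ with $|p_{m-1}|\le2K\bar r_{m-1}$ and $|p_{m-1}-q_m|\le2K\delta_m$.

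Let $\varepsilon_0=0$. For $m\ge1$, let $\varepsilon_m$ be the affine function on $I_m$ that goes from $p_{m-1}-q_m$ to $0$. On $I_m$, set

$$z'=e^{(p_m+\varepsilon_m)\mathcal J}\Psi^m(z).$$

By the choice of $q_m$, the pieces agree at the ticks. So $z'$ is a motion with the required endpoint. Moreover,

$$\operatorname{osc}(z'-z;I_m)\le4\mu K\delta_m+K\delta_m+\min\{2,|p_m|\}\operatorname{osc}(z;I_m).$$

If $r_m<4\mu$, the last term is at most $16\mu^2K\delta_m$. If $r_m\ge4\mu$, then (2) gives $|v|\le2/r_m$ throughout the period. Hence $\operatorname{osc}(z;I_m)\le4/r_m+\delta_m$, and the last term is at most $(8K+2)\delta_m$. ∎

**Lemma 5.** *At time $t$, $\ B(\delta)\le CA_t(C\delta)$ and $\min\{1,\delta F\}\le CA_t^\varphi(C\delta)$.*

*Proof.* For $a$ as in Lemma 3, consider in period $m$ the condition

$$a\,|\langle n,v\rangle|\le C\delta_m. \tag{9}$$

We first establish three facts about it.

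*(a) Condition (9) holds at any time at which $a\le2\delta_mQ$.* We always have $|v|\le2\mu+\delta_m$, which proves (9) if $\delta_m>1$. If $\delta_m\le1$, then (2) gives $r|v|\le C$. Hence $a|\langle n,v\rangle|=a(1+r|v|)/Q\le C\delta_m$.

*(b) If (9) holds throughout period $m$, then the maps $\Psi^m=\Psi_{n_m}$ and $\Psi^{m-1}=\Psi_{n_{m-1}}$ satisfy the hypotheses of Lemma 4 for that period, with $K=C$.* Apply Lemma 2 with $\eta=C\delta_m/a$. It gives $\operatorname{osc}(\langle n_m,z\rangle;I_m)\le6\eta+\delta_m$ and, for $m\ge1$, $a\sin\angle(n_{m-1},n_m)\le C\bar r_m^-$. Now use properties 1 and 2 of Lemma 3.

*(c) Let the anchor at time $t$ date from period $j$. If (9) holds throughout periods $j,\dots,k$, then at time $t$*

$$|\langle n,z\rangle|\ge\varphi/\sqrt2\qquad\text{or}\qquad a\le C\delta r. \tag{10}$$

Indeed, $\langle n,h+v\rangle$ is the sum of the final values of $\langle n,v\rangle$ in periods $j,\dots,k$. If the anchor is the initial one, there is an extra term $\langle n,h(0)\rangle$, of modulus at most $\bar r$. By (3), $a|\langle n,h+v\rangle|\le C\bar r$. By (5), $a|\langle n,z\rangle-s|\le C\bar r$. Since $|s|>0.96\varphi$, (10) follows.

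We now construct three motions. All gains in the conclusions are evaluated at time $t$.

*Rotation.* Apply Lemma 4 with identity maps and $p=\min\{1,\delta r\}$. This gives

$$\min\{1,\delta r\}\le CA_t(C\delta). \tag{11}$$

*Change of flux.* Let $a=a_0\min\{1,\delta F(t)\}$. The quantity $\bar F$ never increases, and $\bar F\le2\delta_mQ$ by (2). So (9) holds at all times by (a). By (b) and Lemma 4 with $p=0$, there is a motion of flux $\varphi'$ with $\|z'-z\|_t\le C\delta$ and $z'(t)=\Psi_n(z(t))$. Property 4 of Lemma 3 proves the flux inequality.

Suppose that $\delta\beta\le1$. Then $\delta F\le1$ and $a=a_0\delta F$. Using (5), then (10) and property 3 of Lemma 3, we obtain

$$\delta E\le C\big(\delta r+a|\langle\mathcal Jn,z\rangle|\big)\le C\big(\delta r+A_t(C\delta)\big).$$

Together with (11), this proves the position inequality in this case.

*Change of polarity.* Suppose that $\delta\beta>1$, and take $a=1$. Consider the last reset that started from $\bar r\ge1$, and let $m_0$ be its period. If there is none, use the initial time in its place and put $m_0=0$.

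After that instant, no jump can raise $\bar\beta$ from a value at most $1$ to a value above $1$. Since its final value exceeds $1$, we have $1<\bar\beta\le2\delta_mQ$ from that instant on. So (9) holds there by (a). Earlier in period $m_0$, we have $r\ge4\mu$ and $\delta_{m_0}r\ge1$, so $|v|\le2\delta_{m_0}$. Thus (9) holds throughout periods $m_0,\dots,k$.

Let $\Psi^m$ be the identity for $m<m_0$ and the reflection $\Psi_{n_m}$ for $m\ge m_0$. If $m_0\ge1$, then period $m_0$ has a reset and $\bar r^-_{m_0}\ge1$. The switch at $m_0$ therefore satisfies the angle hypothesis of Lemma 4 with $K\ge\pi$. The other hypotheses follow from (b).

We obtain a motion with $\|z'-z\|_t\le C\delta$ and $z'(t)=\Psi_n(z(t))$. By (10), either $A_t(C\delta)\ge\sqrt2$, or $\delta r\ge c$ and (11) applies. In both cases $A_t(C\delta)\ge c=cB(\delta)$. ∎

We can now state the main result.

**Theorem 1.** *Let Assumption 1 hold. There is a constant $C$, depending only on $\mu$, such that the observer of Section 4.1 satisfies*

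$$|\hat\zeta(t)-\zeta(t)|\le C\,A_t\big(C\delta_*(t)\big),\qquad|\hat\varphi(t)-\varphi|\le C\,A^\varphi_t\big(C\delta_*(t)\big),$$

*where $\delta_*(t)=\max\{\|e\|_t,\gamma^{-k}\Delta_0\}$. This holds for all $T>0$ and $\gamma\ge1$, every allowed initial state, every motion, every error $e$ and every $t>0$.*

*Proof.* Apply Lemma 1 with $\delta=\delta_*(t)$, taking its constant $C\ge1$. Then apply Lemma 5 with $\delta=C\delta_*(t)$. ∎

The theorem also compares the observer with any competitor on the same record. Suppose an arbitrary estimator guarantees a position error of at most $\Gamma(y)$ for all motions $z'$ with $\|y-z'\|_t\le(C+1)\delta_*(t)$. The triangle inequality gives $A_t(C\delta_*(t))\le2\Gamma(y)$. Hence the proposed observer errs by at most $2C\,\Gamma(y)$.

Nothing is assumed about how the voltages and the motion are generated. The bounds therefore also hold along any closed-loop solution that satisfies Assumption 1.

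### 4.4 An Explicit Formula for the Best Accuracy

Let $\gamma=1$, and let $\alpha_m=\operatorname{osc}(\zeta;I_m)$ be the excursion of the rotor in period $m$. For indices in $\{0,\dots,k\}$, with $j\le l$, define

$$r_m^*=\min_{j\le m}\Big\{\frac1{\alpha_j}+m-j\Big\},\qquad G_{jl}=\frac{1/\alpha_j+1/\alpha_l+l-j}{\max_{\tau\in I_j,\,\tau'\in I_l}\sin\angle(\zeta(\tau),\zeta(\tau'))},$$

$$F^*=\min_{j\le l}G_{jl},\qquad\beta^*=\min_{j\le l}\max\{G_{jl},r_l^*,\dots,r_k^*\},$$

$$E^*=\min_{j,\ \tau\in I_j}\Big\{\frac1{\alpha_j}+k-j+F^*\sin\angle(\zeta(\tau),\zeta(t))\Big\}.$$

If the rotor is at rest on $[0,t]$, all these quantities are infinite. Let $B^*$ be given by (4), with $E^*,\beta^*$ in place of $E,\beta$.

The expression for $\beta^*$ has a direct meaning. The polarity is known if the curvature of the circle was visible at some time, and the direction of the flux up to sign has not been lost since.

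**Theorem 2.** *Let $\gamma=1$. For every motion and all $t,\delta>0$,*

$$cB^*(c\delta)\le A_t(\delta)\le CB^*(C\delta),\qquad A_t^\varphi(\delta)\asymp\min\{1,\delta F^*\}.$$

*Proof.* If the rotor is at rest, then $\|z'-z\|_t=0$ for every motion $z'$ at rest, and the claim is clear. Otherwise $F^*$, $\beta^*$ and $E^*$ are finite.

Run the observer on $y=z$, with $h(0)=0$ and $r(0)=F(0)=\beta(0)=N$, where $N\ge C/\delta$. Every $z'$ with $\|z'-z\|_t\le\delta$ explains this record at level $\delta$. Apply Lemma 1 to both $z$ and $z'$, and Lemma 5 to $z$. This gives the assertions with $B,F$ in place of $B^*,F^*$.

Since $E\ge r$, replacing $\beta$ by $\max\{\beta,r\}$ does not change $B$. It therefore suffices to prove that, for large $N$, at time $t$

$$F\asymp F^*,\qquad\max\{\beta,r\}\asymp\beta^*,\qquad E\asymp E^*.$$

*An inequality for arcs.* For every unit vector $n$ and every $\tau\in I_m$,

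$$\alpha_m\sin\angle(n,\zeta(\tau))\le C\operatorname{osc}(\langle n,\zeta\rangle;I_m). \tag{12}$$

To see this, put $\ell=\alpha_m/4$. The arc $\zeta(I_m)$ contains an arc of length $2\ell$ starting at $\zeta(\tau)$. Along it, the increment of $\langle n,\zeta\rangle$ is $g(x)=S\sin x-S'(1-\cos x)$, where $|S|=\sin\angle(n,\zeta(\tau))$. The identity $2(1+\cos\ell)g(\ell)-g(2\ell)=2S\sin\ell$ proves (12).

*Upper bounds.* If $r_j\ge4\mu$, then $\varphi\alpha_j\le4/r_j$ by (2). Otherwise we use $\alpha_j\le2$. In both cases $r_j\le C/\alpha_j$. Since $r_m\le r_j+m-j$, it follows that $r_m\le Cr_m^*$.

Fix $j\le l$ with $G_{jl}<\infty$, and let $q$ be the minimum of $Q$ over periods $j,\dots,l$. With exact data $r|v|\le C$, so $|\langle n,v\rangle|\le\eta:=C/q$ in these periods. Lemma 2 and (12) give

$$\sin\angle(n_m,\zeta(\tau))\le C\eta/\alpha_m,\qquad\tau\in I_m,\quad m\in\{j,l\}.$$

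A period with a reset has $r_m^-\le2(r_m^--r_m)$, and a period without one has $n_m=n_{m-1}$. Lemma 2 therefore also gives

$$\sin\angle(n_j,n_l)\le2\eta\sum_{m=j+1}^l(r_m^--r_m)\le2\eta(r_j+l-j).$$

By the triangle inequality, the denominator of $G_{jl}$ is at most $C\eta$ times its numerator. Hence $q\le CG_{jl}$.

At the time when $Q=q$, we have $F\le\beta\le2q$ and $r\le q$. Afterwards $F$ does not increase, and $\beta$ can increase only to a value taken by $r$. Until the end of period $l$ we have $r\le q+l-j\le CG_{jl}$. In a period $m>l$ we have $r\le r_{m-1}+1\le Cr^*_{m-1}$. Thus, at time $t$,

$$F\le CF^*,\qquad\max\{\beta,r\}\le C\beta^*.$$

*Lower bounds.* Take $N$ larger than the two right-hand sides above. While the initial anchor is in place, $Q\ge r\ge N$. So the current anchor was installed by a reset. Likewise, the last identification and the last flux update exist and used anchors installed by resets.

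An anchor installed in period $j$ has $|w|\le\mu\alpha_j$. Hence $r\ge c(1/\alpha_j+m-j)$ while it is in place in period $m$. Every chord is orthogonal to the position at the mean of its two angles, and by continuity the rotor takes this position during the same period. So $n=\pm\zeta(\tau_0)$ for some $\tau_0\in I_j$, and in period $l$ we have $v\perp\zeta(\tau')$ for some $\tau'\in I_l$. Therefore

$$Q=\frac{1/|v|+r}{\sin\angle(\zeta(\tau_0),\zeta(\tau'))}\ge cG_{jl}.$$

This proves $F\ge cF^*$.

If the last identification occurred in period $l$ with an anchor from period $j$, then $\beta(t)\ge cG_{jl}$. For $m\ge l$, the gain $r$ stays at least $r_m$ until the next reset or until time $t$. A reset transfers its value to $\beta$, which no longer decreases. Hence $\max\{\beta(t),r(t)\}\ge r_m\ge cr_m^*$. This proves $\max\{\beta,r\}\ge c\beta^*$.

*The position gain.* Let $j,\tau_0$ refer to the current anchor. Its midpoint is parallel to $n$, so

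$$E=r+F\varphi\sin\angle(\zeta(\tau_0),\zeta(t))\ge cE^*.$$

Conversely, $r\le Cr_k^*\le CE^*$. If $m$ and $\tau\in I_m$ attain the minimum in $E^*$, the definition of $F^*$ gives

$$F^*\sin\angle(\zeta(\tau_0),\zeta(\tau))\le\frac1{\alpha_j}+\frac1{\alpha_m}+|m-j|\le Cr+E^*.$$

The triangle inequality now yields $E\le CE^*$. ∎

A stability statement of the usual kind follows from the two theorems.

**Corollary 1.** *Let Assumption 1 hold and let $\gamma\ge1$. Suppose that among any $M$ consecutive full periods there is one with $\alpha_m\ge\alpha>0$. Then there is $C'=C'(\mu,\gamma,M,\alpha)$ such that, for $t>MT$,*

$$|\hat\zeta(t)-\zeta(t)|+|\hat\varphi(t)-\varphi|\le C'\max\{\|e\|_t,\gamma^{-k}\Delta_0\}.$$

*Proof.* If $\|z'-z\|_t\le\delta$, then $z'-z$ has unweighted level at most $\gamma^M\delta$ on the last $M+1$ periods. Apply Theorem 2 to this window. It contains a period with $G_{mm}\le C/\alpha^2$, so $F^*$, $\beta^*$ and $E^*$ are bounded in terms of $M$ and $\alpha$. Since $B^*(\delta)\le\delta\max\{E^*,\beta^*\}$, both ambiguities are at most $C'\delta$. Theorem 1 concludes the proof. ∎

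For $\gamma>1$, this gives global exponential convergence when $e=0$, and a linear gain from the errors otherwise. The hypothesis covers every motion admitted in [1], for every clock period. It also allows reversals and stops.

### 4.5 Low Speed, Reversals and Polarity Memory

We evaluate Theorem 2, with $\gamma=1$, in three operating conditions. Recall that $\delta/T$ is the scale of the voltage error.

**Constant speed.** Let $\vartheta(\tau)=\omega\tau$, with $0<|\omega|T\le1$ and $t\ge4/|\omega|$. Full periods have $\alpha_m\asymp|\omega|T$. Choosing two of them one radian apart gives $E^*\asymp\beta^*\asymp1/(|\omega|T)$. Hence

$$A_t(\delta)\asymp\min\Big\{1,\frac{\delta}{T|\omega|}\Big\}.$$

**Speed reversal.** Let $\vartheta(\tau)=\kappa(\tau-t)^2/2$, with $0<\kappa T^2\le1$ and $t\ge3/\sqrt\kappa$, so that the speed vanishes at time $t$. From $\alpha_j\le\kappa T^2(k-j+1)$ we get $E^*,\beta^*\ge r_k^*\ge1/(T\sqrt\kappa)$. The periods containing $t-3/\sqrt\kappa$ and $t-2/\sqrt\kappa$ give matching upper bounds. Hence

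$$A_t(\delta)\asymp\min\Big\{1,\frac{\delta}{T\sqrt\kappa}\Big\}.$$

The error remains linear in the noise at zero speed, with the square root of the acceleration in the role of the speed. The observer attains this order without knowing $\kappa$.

**Small oscillation.** Let $\vartheta(\tau)=\varepsilon\sin(2\pi\tau/T)$, with $0<\varepsilon\le1/2$ and $t\ge2T/\varepsilon$. Then $E^*\asymp1/\varepsilon$ and $\beta^*\asymp1/\varepsilon^2$. So $A_t(\delta)\asymp\delta/\varepsilon$ for $\delta\le c\varepsilon^2$, whereas $A_t(\delta)\asymp1$ for $\delta\ge C\varepsilon^2$.

Now replace only the first period by a full turn. Then $G_{00}=1$ and $E^*\asymp\beta^*\asymp1/\varepsilon$, so

$$A_t(\delta)\asymp\min\{1,\delta/\varepsilon\}.$$

One turn, however long ago, raises the tolerable noise level from order $\varepsilon^2$ to order $\varepsilon$.

This has a consequence for other designs. Consider a second motion with the same flux, which makes a full turn starting from the angle $\pi$ and then follows $\pi-\varepsilon\sin(2\pi\tau/T)$. For $\tau\ge T$, the difference between the two flux vectors has oscillation at most $\mu\varepsilon^2$. An error of that level thus makes the two records identical after time $T$.

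Any observer whose output asymptotically forgets its state at time $T$ then has asymptotic error at least $\cos\varepsilon$ on one of the two motions. By Theorem 1, the proposed observer with $\gamma=1$ and $\Delta_0\le\varepsilon^2$ has error at most $C\varepsilon$ on both. Thus no observer that forgets its past can satisfy the bound of Theorem 1 with $\gamma=1$. The factor $\gamma$ selects between long memory and recovery from old errors, and Theorem 1 holds for each choice.

## 5 Conclusions

For a non-salient PMSM with constant flux in a known range, a hybrid observer that stores one chord, one flux estimate, one sign and three gains is optimal along every continuous rotor motion. Optimality is up to constant factors in the error and in the noise level, and up to an initialization term chosen by the designer. For uniformly bounded errors, the optimal accuracy is given by an explicit formula in the motion.

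The constants have not been optimized, and no simulations or experiments are reported. The benchmark contains no mechanical information, so an estimator with a reliable load model may do better. Instantaneous speed is not covered, since arbitrarily small changes of the motion can alter it by any amount. The gain $r$ grows without bound during a permanent, noise-free standstill, reflecting the growing ambiguity.

It remains open whether the dependence on the flux range can be removed, and whether an observer of fixed size can be optimal for all clock periods at once. The extension to salient machines is also open.
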